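# Tight Error Bounds for One-Round Private Spatial Data Aggregation at High Confidence

Claude

*Autonomous unpublished manuscript*

***Abstract*—In private spatial data aggregation, each user names a safe region and a privacy budget, and an untrusted server estimates the number of users at every location. Chen et al. (ICDE 2016) bounded the maximum absolute error of one protocol for this task, for users who share a safe region.**

**We determine the smallest error of any one-round protocol, up to a universal constant factor and an additive constant, for arbitrary safe regions and arbitrary budgets. The result requires a failure probability $\beta\le 1/(9K^2)$, where $K$ is the number of zones into which the safe regions cut the domain. For a shared safe region $K=1$, and the optimal order is the root of one explicit equation. When the budgets are bounded by a constant, we obtain the optimal order for arbitrary safe regions and every $\beta\le1/3$, and show that interaction does not improve it. With unbounded budgets, interaction can reduce the error for $n$ users from $\Omega(\ln n/\ln\ln n)$ to $1$.**

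## I. Introduction

Traffic maps and similar services need to know how many people are at each place, while the people who supply the data differ in what they are prepared to reveal. *Personalized local differential privacy* (PLDP), introduced by Chen, Li, Qin, Kasiviswanathan and Jin [1], lets user $i$ choose a safe region $\tau_i$ and a budget $\epsilon_i$. The locations inside $\tau_i$ must then be indistinguishable up to a factor $e^{\epsilon_i}$.

The main utility result of [1], Theorem 4.5 there, concerns $n$ users with a common safe region $\tau$. It states that, with probability $1-\beta$, their protocol PCEP has maximum absolute error (MAE) at most

$$\sqrt{2\sum_{i=1}^n c_{\epsilon_i}^2\ln\frac{4|\tau|}{\beta}}+\sqrt{n\ln\frac{2|\tau|}{\beta}},\qquad c_\epsilon=\frac{e^\epsilon+1}{e^\epsilon-1}. \tag{1}$$

Users with different safe regions are handled by clustering them and adding the errors of the clusters.

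This leaves three questions. First, what is the right dependence on the budgets? One very strict user makes (1) vacuous, and (1) stays above $\sqrt n$ however generous the users are. Second, how should overlapping safe regions be treated? A randomizer must serve all locations of its region at once, although some of them receive far more noise from other users than the rest. Third, can any protocol do better? No lower bound is given in [1], and the later lower bounds on the MAE in the local model assume one budget and one region for everybody.

**Contributions.** We answer these questions as follows.

- We give a protocol in which each user hashes her region and may reserve separate symbols for some locations. Its error is governed by a quantity $a^*$, the optimal *load* of the privacy specification (Definition 4.1).
- We prove that every one-round protocol, even with shared randomness, has error $\Omega(a^*)-O(1)$, which matches. This holds for all safe regions and all budgets, provided $\beta\le1/(9K^2)$ for a specification with $K$ zones (Theorem 4.5).
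- In the setting of (1), with $d=|\tau|$ and $\beta\le1/9$, we show that the optimal one-round error is, up to the same kind of constants, the root $a$ of
$$a=\sum_{i=1}^n\min\Big\{1,\ \frac{e^{\epsilon_i}\lambda}{(e^{\epsilon_i}-1)^2}+\min\Big\{\sqrt{\frac{\lambda\mu}{e^{\epsilon_i}}},\ \frac{d\mu}{e^{\epsilon_i}}\Big\}\Big\},$$
where $\lambda=(d/\beta)^{1/a}-1$ and $\mu=(1/\beta)^{1/a}-1$ (Theorem 4.6). No relation among $n$, $d$ and the budgets is assumed.
- For bounded budgets, arbitrary safe regions and any $\beta\le1/3$, we find the optimal order among all interactive protocols and attain it in one round (Theorem 4.7). For unbounded budgets, we show that interaction can gain an unbounded factor (Theorem 5.1).

Section II discusses earlier work and Section III fixes the model. Section IV contains the protocol and the lower bounds. Section V compares the results with known bounds, and Section VI concludes. We have not optimized constants.

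## II. Related Work

**Locally Private Histograms.** For a common budget $\epsilon=O(1)$, a domain of size $d$ and sufficiently many users, the optimal MAE is of order $\sqrt{n\ln(d/\beta)}/\epsilon$ [2], [3]. For large $\epsilon$, Huang et al. [4] estimate a single count with error $O(\sqrt{n\ln(1/\beta)}\,e^{-\epsilon/4}+\ln(1/\beta))$. They prove a lower bound of order $\sqrt n\,e^{-\epsilon/2}$ for $n=\Omega(e^\epsilon)$. Canonne and Gentle [5] give a lower bound of order $\max\{\sqrt{ne^{-\epsilon}\ln d},\ (\ln d)/\epsilon\}$ on the expected MAE, together with upper bounds that we revisit in Section V-A. Pan [6] studies exact optimality for $\ell_1$ and $\ell_2$ losses.

**Personalized Privacy Models.** Aliakbarpour et al. [7] treat local budgets $\epsilon_i\le1$ when the data are i.i.d. and independent of the budgets. Strict users can then be down-weighted without bias, which is impossible for the worst-case counts studied here. Chaudhuri and Courtade [8] study worst-case counts with heterogeneous budgets, but with a trusted server. Acharya et al. [9] consider disjoint blocks, a common budget and total variation loss. To our knowledge, no matching MAE bounds have been published for the problem of [1].

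**Earlier Techniques.** Our randomizer combines local hashing [10] with the signs of the count sketch [11]. Independent per-user sketches with a width tuned to $\epsilon$ appear in [4]. Reserved cells come from learned sketches [12], and discarding strict users appears in [13].

Our lower bounds use Fano-type arguments as in [2], and a privacy contraction estimate in the manner of [14]. They exploit the independence of users given the transcript, as in [15]. Hard distributions are obtained from a dual program in [16], for a different problem. The main new step is an argument that, for arbitrary randomizers, trades the uncertainty at a crowded location against the detectability of a small group elsewhere.

## III. Preliminaries and Problem Formulation

### A. Personalized Local Differential Privacy

User $i\in\{1,\dots,n\}$ has a public specification $(\tau_i,\epsilon_i)$, with $\tau_i$ finite and $0<\epsilon_i<\infty$, and a private location $x_i\in\tau_i$. We assume $|\tau_i|\ge2$, since the other users can be counted exactly. The regions may overlap arbitrarily, and $\mathcal L=\bigcup_i\tau_i$.

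In an *interactive protocol*, each message of a user depends on her location, her private coins and the public history. The transcript $y$ contains the server's coins, all messages and the output. We take the set of transcripts to be countable, to avoid densities. The probability of a transcript factors as

$$\Pr[y\mid x]=w_0(y)\prod_{i}w_i(y,x_i). \tag{2}$$

*Definition 3.1 (PLDP [1]):* A protocol satisfies PLDP if, for every $i$, changing $x_i$ within $\tau_i$ changes the probability of each transcript by a factor of at most $e^{\epsilon_i}$.

In a *one-round protocol*, the server publishes a random seed containing all its coins. Given the seed, the users independently send one message each, with law $W_i(\cdot\mid x_i)$. The output is a function of the seed and the messages. PCEP has this form, and so does the clustered framework of [1] once the specifications are known.

### B. Problem Definition

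Let $s_l(x)=|\{i:x_i=l\}|$. An estimate $\hat s$ *fails* for $x$ if $\max_l|\hat s_l-s_l(x)|>\alpha$. A protocol is $(\alpha,\beta)$-*accurate* if it fails with probability at most $\beta$ on every $x$. We write $\mathrm{OPT}_1$ and $\mathrm{OPT}_\infty$ for the infimum of such $\alpha$ over one-round and over interactive PLDP protocols.

Let $U_l=\{i:l\in\tau_i\}$. A *zone* is a maximal set of locations with the same $U_l$. There are $K$ zones, and $d_l$ is the size of the zone of $l$, so $\sum_l1/d_l=K$. If the regions are nodes of a taxonomy, as in [1], then $K$ is at most the number of distinct safe regions. Throughout,

$$E_i=e^{\epsilon_i},\qquad v_i=\frac{E_i}{(E_i-1)^2}\ge\frac1{E_i},\qquad \langle t\rangle=\min\{1,t\}.$$

## IV. Our Estimation Framework

### A. Count Estimation with Reserved Symbols

A *plan* for user $i$ is a pair $(m_i,S_i)$ consisting of a real number $m_i\in[1,E_i]$ and a set $S_i\subseteq\tau_i$ with $|S_i|\le4m_i$. The locations in $S_i$ get their own symbols, and the rest are hashed.

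> **Algorithm 1** Count estimation with reserved symbols
>
> **Input:** plans $(m_i,S_i)$, and a set $U'_l\subseteq U_l$ of retained users for each $l$
>
> 1. Put $k_i=\lfloor m_i\rfloor$, $D_i=k_i+|S_i|$ and $B_i=(E_i+2D_i-1)/(E_i-1)$.
> 2. Independently for each $i$, the server draws a map $\phi_i$ on $\tau_i$. It sends $S_i$ bijectively to $\{k_i+1,\dots,D_i\}$, and the other locations to pairwise independent uniform elements of $\{\pm1,\dots,\pm k_i\}$.
> 3. User $i$ sends $y_i\in\{\pm1,\dots,\pm D_i\}$. The symbol $\phi_i(x_i)$ has probability $E_i/(E_i+2D_i-1)$, and every other symbol has probability $1/(E_i+2D_i-1)$.
> 4. The server sets $Z_{il}=B_i\big(\mathbf 1\{y_i=\phi_i(l)\}-\mathbf 1\{y_i=-\phi_i(l)\}\big)$.
> 5. The server returns $\hat s_l=\sum_{i\in U'_l}Z_{il}$.

*Theorem 4.1:* Algorithm 1 satisfies PLDP, and user $i$ sends $O(1+\epsilon_i)$ bits.

*Proof:* The two probabilities in Line 3 have ratio $E_i$, and there are $2D_i\le10E_i$ symbols. ∎

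*Lemma 4.1:* We have $\mathbb EZ_{il}=\mathbf 1\{x_i=l\}$, and

$$\operatorname{Var}Z_{il}\le\begin{cases}44\big(v_i+\mathbf 1\{l\notin S_i\}/m_i\big)&\text{if }x_i\ne l,\\ 20\,m_iv_i&\text{if }x_i=l.\end{cases}$$

Moreover, if $0<\eta\le1/v_i$ and $\xi=\frac1{24}\ln(1+\eta)$, then

$$\ln\mathbb E\,e^{\pm\xi(Z_{il}-\mathbb EZ_{il})}\le\frac{\xi\eta}{24}\operatorname{Var}Z_{il}. \tag{3}$$

*Proof:* We drop subscripts. Since $D\le5m\le5E$, we have $B\le11E/(E-1)$. Given $\phi$, the mean of $Z$ is $\mathbf 1\{\phi(x)=\phi(l)\}-\mathbf 1\{\phi(x)=-\phi(l)\}$, which gives the expectation. Also

$$\mathbb EZ^2=\frac{2B}{E-1}+B\Pr[\phi(x)=\pm\phi(l)].$$

Suppose $x\neq l$. The first term is at most $22v$. The probability is $0$ if $l\in S$, and at most $1/k\le2/m$ otherwise. Finally, $B\le22$ if $E\ge2$, and $B\le11v$ if $E<2$. This proves the first variance bound. If $x=l$, the variance equals

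$$\frac{2(E-1)+2D(E+1)}{(E-1)^2}\le4Dv\le20mv.$$

Let $V=Z-\mathbb EZ$, so that $|V|\le B+1\le12E/(E-1)$. The function $\varphi(t)=(e^t-1-t)/t^2$ is increasing, so $\ln\mathbb Ee^{\pm\xi V}\le\xi^2\varphi(\xi R)\operatorname{Var}Z$ whenever $|V|\le R$.

If $E\ge2$, take $R=24$ and use $\varphi(t)\le(e^t-1)/(2t)$ for $t>0$. This gives $\xi\varphi(\xi R)\le\eta/48$. If $E<2$, take $R=12E/(E-1)$. Then $\xi R\le\eta R/24\le(E-1)/2<1$, so $\xi\varphi(\xi R)\le\xi\le\eta/24$. ∎

A wider hash lowers the noise from users who are elsewhere and raises the noise from users who are present. The following definition prices both effects.

*Definition 4.1 (Load):* For $a>0$, let

$$\lambda_l=(d_l/\beta)^{1/a}-1,\qquad\mu=(1/\beta)^{1/a}-1\le\lambda_l .$$

The *load* that the plan of user $i$ puts on $l\in\tau_i$ is

$$\kappa_{il}=\langle v_i\lambda_l\rangle+\Big\langle\frac{\mu m_i}{E_i}\Big\rangle+\mathbf 1\{l\notin S_i\}\Big\langle\frac{\lambda_l}{m_i}\Big\rangle .$$

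Call $a$ *feasible* if there are plans with $\sum_{i\in U_l}\kappa_{il}\le a$ for every $l$. The *optimal load* $a^*$ is the infimum of the feasible values.

*Theorem 4.2:* Let $\beta\le1/(4K)$ and let $a$ be feasible. With the corresponding plans and $U'_l=\{i\in U_l:\kappa_{il}<1\}$, Algorithm 1 is $(155a,\beta)$-accurate.

*Proof:* At most $a$ users are discarded at $l$, so the bias is at most $a$. For a retained user, none of the truncations present in $\kappa_{il}$ is active. In particular $v_i\mu\le v_i\lambda_l<1$. Write $\hat s_l-\mathbb E\hat s_l=F_l+H_l$, where $H_l$ collects the retained users with $x_i=l$ and $E_i\ge2$.

Every user in $F_l$ has $\lambda_l\operatorname{Var}Z_{il}\le44\kappa_{il}$. For those with $x_i=l$ this uses $m_i\le E_i<2$. By (3) with $\eta=\lambda_l$, we get $\ln\mathbb Ee^{\pm\xi F_l}\le2\xi a$ for $\xi=\ln(d_l/\beta)/(24a)$. Hence

$$\Pr[|F_l|>50a]\le2e^{-48\xi a}=2(\beta/d_l)^2 .$$

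These probabilities sum to at most $2K\beta^2$.

For $H_l$ we avoid a union bound over locations. Fix a zone $C$, and list the users that occur in some $H_l$ with $l\in C$, sorted by location. Each occurs once. Since $v_i\le4/E_i$ for these users, $\mu\operatorname{Var}Z_{ix_i}\le80\langle\mu m_i/E_i\rangle$. They all belong to the same set $U_l$, so these bounds sum to at most $80a$.

Apply (3) with $\eta=\mu$ and $\xi=\ln(1/\beta)/(24a)$, together with Doob's maximal inequality. The probability that some partial sum of the variables $Z_{ix_i}-1$ exceeds $52a$ in absolute value is at most $2e^{-52\xi a+4\xi a}=2\beta^2$. Each $H_l$ is a difference of two partial sums. So, except with probability $2K\beta^2$, all $|H_l|$ are at most $104a$.

The error is therefore at most $a+50a+104a$, except with probability $4K\beta^2\le\beta$. ∎

### B. A Lower Bound for Interactive Protocols

Both lower bounds use the next lemma. Let $A_l$ be the set of pairs $(x,y)$ for which $l$ is the *only* location with $\hat s_l(y)>s_l(x)+\alpha$. The sets $A_l$ are disjoint, and on each of them the estimate fails for $x$.

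*Lemma 4.2:*

(a) Suppose $x'$ is obtained from $x$ by moving more than $2\alpha$ users from other locations to $l$. If $\hat s(y)$ does not fail for $x'$, then $(x,y)\in A_l$.

(b) If $Q(A)\ge1/2$ and $P(A)\le1/3$, then $P(A)\ge\exp(-20\,\mathrm{KL}(Q\|P))$.

*Proof:* For (a), the count at $l$ rises by more than $2\alpha$, and no other count rises.

For (b), put $p=P(A)$. Data processing gives $\mathrm{KL}(Q\|P)\ge-\frac12\ln(4p(1-p))$. The function $4p^{9/10}(1-p)$ increases on $[0,1/3]$ and is below $1$ at $p=1/3$. Thus $4p(1-p)\le p^{1/10}$. ∎

Define

$$\Lambda_l(a)=\sup\Big\{\eta\ge0:\sum_{i\in U_l}\langle v_i\eta\rangle\le a\Big\}\in(0,\infty],$$

and

$$a^\circ=\inf\Big\{a>0:\sum_{l\in\mathcal L}(1+\Lambda_l(a))^{-a}\le\beta\Big\}. \tag{4}$$

A location with $\Lambda_l(a)=\infty$ contributes $0$ to the sum.

*Theorem 4.3:* Let $\beta\le1/3$. Suppose an interactive PLDP protocol is $(\alpha,\beta)$-accurate, and put $M=4\max\{6,\alpha\}$. Then

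$$\sum_{l}(1+\Lambda_l(40M))^{-40M}\le\beta .$$

*Proof:* Draw the $X_i$ independently and uniformly from $\tau_i$. Let $P$ be the law of $(X,Y)$ when the protocol is run on $X$. Then $\sum_lP(A_l)\le\beta$.

Fix $l$ with $\Lambda=\Lambda_l(40M)<\infty$. For $i\in U_l$ put $\theta_i=\langle v_i\Lambda\rangle/20$, so that $\sum_i\theta_i=2M$. Obtain $X'$ from $X$ by placing each $i\in U_l$ at $l$ independently with probability $\theta_i$. Let $Q$ be the law of $(X,Y)$ when the protocol is run on $X'$.

The number of users whose location changes is a sum of independent indicators with mean at least $M\ge24$. By Chebyshev's inequality, it exceeds $M/2\ge2\alpha$ with probability at least $5/6$. Lemma 4.2(a) then gives $Q(A_l)\ge1-\frac16-\frac13=\frac12$.

To bound the divergence, condition on $X=x$ and put $\Delta_i=w_i(Y,l)/w_i(Y,x_i)-1$. By (2), the likelihood ratio of $Q$ to $P$ is $\prod_i(1+\theta_i\Delta_i)$.

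Fix $i$. Let $Q^1$ and $Q^0$ be the laws of $Y$ given that user $i$ is, or is not, placed at $l$ by this step. Then $dQ^1/dQ^0=1+\Delta_i$, so $\mathbb E_{Q^0}\Delta_i=0$. Privacy confines $\Delta_i$ to $[1/E_i-1,\ E_i-1]$. Hence

$$\mathbb E_{Q^1}\Delta_i=\mathbb E_{Q^0}\Delta_i^2\le(E_i-1)(1-1/E_i)=1/v_i .$$

Jensen's inequality, applied under $Q^0$ and under $Q^1$, yields

$$\mathbb E_Q\ln(1+\theta_i\Delta_i)\le(1-\theta_i)\cdot0+\theta_i\ln(1+\theta_i/v_i)\le\theta_i\ln(1+\Lambda).$$

Thus $\mathrm{KL}(Q\|P)\le2M\ln(1+\Lambda)$, and Lemma 4.2(b) gives $P(A_l)\ge(1+\Lambda)^{-40M}$. Summing over $l$ completes the proof. ∎

### C. A Matching Lower Bound for One Round

Theorem 4.3 accounts for the first term of the load. We now show that the other two terms are also unavoidable. The idea is that a message which points strongly to one location is, by privacy, not too unlikely from any other. Such messages therefore blur the count of a crowded location. If they are rare, a small group of users can move unnoticed.

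*Theorem 4.4:* Let $\beta\le1/(9K^2)$. Suppose a one-round PLDP protocol is $(\alpha,\beta)$-accurate, and put $M=4\max\{6,\alpha\}$. Then $a=20000M$ is feasible.

*Proof:* Suppose it is not. All $\lambda_l$ and $\mu$ below refer to this $a$.

Since $\Lambda_l$ is constant on zones, Theorem 4.3 gives $d_l(1+\Lambda_l(40M))^{-40M}\le\beta$. Hence $\Lambda_l(40M)\ge\lambda_l$, which means

$$\sum_{i\in U_l}\langle v_i\lambda_l\rangle\le40M\qquad\text{for every }l. \tag{5}$$

**Step 1: weights on the locations.** Call a plan $(m,S)$ *lean* if $|S|\le m$. Let

$$\chi_{il}(m,S)=\langle\mu m/E_i\rangle+\mathbf 1\{l\notin S\}\langle\lambda_l/m\rangle .$$

For a probability vector $\omega$ on $\mathcal L$, put $\psi_i(\omega)=\min\sum_{l\in\tau_i}\omega_l\chi_{il}(m,S)$, the minimum being over lean plans. We claim that some $\omega$ satisfies

$$\sum_i\psi_i(\omega)>4990M. \tag{6}$$

Otherwise, apply the minimax theorem to the convex hull of the compact set of vectors $(\sum_{i\in U_l}\chi_{il})_l$. It gives random lean plans with $\mathbb E\sum_{i\in U_l}\chi_{il}\le4990M$ for all $l$.

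We round each user's random plan $(m,S)$. Let $\bar m$ be a median of $m$, and let

$$\bar S=\{l:\Pr[m\le\bar m,\ l\in S]>1/4\}.$$

Then $|\bar S|/4\le\mathbb E[|S|\mathbf 1\{m\le\bar m\}]\le\bar m$, so $(\bar m,\bar S)$ is a plan. We have $\Pr[m\ge\bar m]\ge1/2$, and $\Pr[m\le\bar m,\ l\notin S]\ge1/4$ for $l\notin\bar S$. Hence $\chi_{il}(\bar m,\bar S)\le4\,\mathbb E\chi_{il}(m,S)$.

With (5), the rounded plans have total load at most $19960M+40M=a$ at every location. This contradicts infeasibility and proves (6).

The left side of (6) is concave, continuous, and invariant under permutations within zones. We may therefore take $\omega$ to be positive and constant on each zone.

**Step 2: hard distributions.** For $m\in[1,E_i]$, define

$$f_i(m)=\omega(\tau_i)\Big\langle\frac{\mu m}{E_i}\Big\rangle,\qquad g_i(m)=\sum_{l\in\tau_i}\min\Big\{\omega_l\Big\langle\frac{\lambda_l}{m}\Big\rangle,\frac{f_i(m)}{m}\Big\}.$$

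If $g_i(m)\le f_i(m)$, then at most $m$ locations have $\omega_l\langle\lambda_l/m\rangle>f_i(m)/m$. Reserving them shows that $\psi_i(\omega)\le f_i(m)+g_i(m)\le2f_i(m)$.

Let $b_i=\sum_{l\in\tau_i}\omega_l\langle v_i\lambda_l\rangle$. By (5), $\sum_ib_i\le40M$. There are three cases.

- If $g_i(1)\le f_i(1)$, then $\psi_i(\omega)\le2f_i(1)\le2b_i$.
- If $g_i(E_i)\ge f_i(E_i)$, then $f_i(E_i)\le b_i$, and the plan $(E_i,\emptyset)$ gives $\psi_i(\omega)\le2b_i$.
- Otherwise we call $i$ *active*. By continuity, there is $m_i\in(1,E_i)$ with $g_i(m_i)=f_i(m_i)$. Denote this common value by $f_i$. Then $\psi_i(\omega)\le2f_i$.

By (6), the sum of $f_i$ over the active users exceeds $2455M$. We fix each inactive user at an arbitrary location of her region. From now on, all sums over users and all moves involve active users only.

For $l\in\tau_i$, set

$$u_i=\Big\langle\frac{\mu m_i}{E_i}\Big\rangle,\qquad \nu_i(l)=\min\Big\{\frac{\omega_l\langle\lambda_l/m_i\rangle}{f_i},\frac1{m_i}\Big\},\qquad t_{il}=\frac{f_i\,\nu_i(l)}{\omega_l}.$$

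Since $g_i(m_i)=f_i$, each $\nu_i$ is a probability distribution on $\tau_i$. By construction,

$$\nu_i(l)\le1/m_i<1,\qquad t_{il}\le\langle\lambda_l/m_i\rangle,\qquad\omega_lt_{il}=\omega(\tau_i)u_i\nu_i(l). \tag{7}$$

The sums $T_l=\sum_{i\in U_l}t_{il}$ are constant on zones, and

$$\sum_l\omega_lT_l=\sum_if_i>2455M. \tag{8}$$

We use the following distributions on datasets.

- The *base* distribution draws $X_i\sim\nu_i$ independently.
- For each zone, fix a representative $o$. Its *crowded* distribution replaces $\nu_i$ by $\frac12\delta_o+\frac12\nu_i$ for $i\in U_o$.
- For each zone with $T_l\ge2M$, its *planted* distribution picks $l$ uniformly from the zone. It then replaces $\nu_i$ by $(1-\theta_{il})\nu_i+\theta_{il}\delta_l$ for $i\in U_l$, where $\theta_{il}=2Mt_{il}/T_l\le t_{il}$.

There are at most $3K$ of these distributions, and none depends on the seed. By averaging, we can fix a seed for which the protocol fails under each of them with probability at most $3K\beta\le\sqrt\beta\le1/3$.

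For the resulting channels $W_i$, define

$$r_{il}(y)=\frac{W_i(y\mid l)}{\sum_{l'}\nu_i(l')W_i(y\mid l')},\qquad z_{il}(y)=\frac{\mu\, r_{il}(y)}{E_i},\qquad h_{il}=\mathbb E_{y\sim W_i(\cdot\mid l)}\langle z_{il}(y)\rangle .$$

Privacy gives $r_{il}\le E_i$ and $r_{il}\le E_ir_{il'}$ for all $l,l'\in\tau_i$. Also $r_{il}\le1/\nu_i(l)$.

**Step 3: a crowded location limits the $h_{il}$.** We claim that, for each representative $o$,

$$\sum_{i\in U_o}\sum_{l\in\tau_i}\nu_i(l)h_{il}\le48M. \tag{9}$$

The terms with $l=o$ satisfy $\nu_i(o)h_{io}\le\langle\mu/E_i\rangle\le\langle v_i\lambda_o\rangle$. By (5), they contribute at most $40M$. Suppose that the terms with $l\ne o$ contribute more than $8M$.

Let $P^o$ be the law of $(X,Y)$ under the crowded distribution. For $i\in U_o$, let $\pi_i=P^o(X_i=o\mid Y_i)\in(0,1)$. For every $l\in\tau_i$,

$$\pi_i\ge\frac{r_{io}}{1+r_{io}}\ge\frac{r_{il}/E_i}{1+r_{il}/E_i}\ge\frac{r_{il}}{2E_i}.$$

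Draw $(X,Y)\sim P^o$. Form $X'$ by placing each $i\in U_o$ at $o$ independently with probability $\rho_i=\gamma\langle\mu\pi_i\rangle$, and leave $Y$ unchanged.

The number $N$ of users whose location changes is a sum of independent indicators. Its mean is at least $\frac\gamma4\sum_{i\in U_o}\sum_{l\ne o}\nu_i(l)h_{il}$. We can therefore choose $\gamma\le1/2$ with $\mathbb EN=M$.

With probability at least $1-\frac16-\frac13$, we have $N>M/2\ge2\alpha$ and the estimate does not fail for $X$. It then fails for $X'$. So the law $Q$ of $(X',Y)$ gives the failure event probability at least $1/2$.

The message vector has the same law under $Q$ and $P^o$. Given $Y$, the locations are independent under both. For user $i$, the probability of $o$ rises from $\pi_i$ to $\pi_i'=\pi_i+\rho_i(1-\pi_i)$, and the conditional law on the other locations is unchanged. The divergence of these two Bernoulli laws is at most its symmetrized version,

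$$(\pi'_i-\pi_i)\ln\frac{\pi'_i(1-\pi_i)}{\pi_i(1-\pi'_i)}=(\pi'_i-\pi_i)\ln\Big(1+\frac{\rho_i}{\pi_i(1-\rho_i)}\Big)\le(\pi'_i-\pi_i)\ln(1+\mu).$$

Since $\sum_i\mathbb E(\pi_i'-\pi_i)=\mathbb EN=M$, we obtain $\mathrm{KL}(Q\|P^o)\le M\ln(1+\mu)$. Lemma 4.2(b) now gives $\sqrt\beta\ge\beta^{20M/a}$. This is false because $20M/a<1/2$, so (9) holds.

The left side of (9) depends only on the zone of $o$, so (9) holds for every $o\in\mathcal L$. Put $G_l=\sum_{i\in U_l}t_{il}h_{il}/u_i$. By (7) and (9),

$$\sum_l\omega_lG_l=\sum_i\omega(\tau_i)\sum_{l\in\tau_i}\nu_i(l)h_{il}=\sum_o\omega_o\sum_{i\in U_o}\sum_{l\in\tau_i}\nu_i(l)h_{il}\le48M .$$

Together with (8), this shows that $\sum_l\omega_l(T_l-2M-48G_l)>0$. Hence there is a zone $C$ with

$$T>2M+48\,\bar G, \tag{10}$$

where $T$ is the common value of $T_l$ on $C$ and $\bar G$ is the average of $G_l$ over $C$. Write $d=|C|$, and let $\lambda$ be the common value of $\lambda_l$ on $C$.

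**Step 4: a group planted in $C$ goes unnoticed.** Let $P$ be the law of $(X,Y)$ under the base distribution. For $l\in C$, generate $(X,X',Y)$ as follows. Mark each $i\in U_l$ independently with probability $\theta_{il}$.

- An unmarked user has $X_i=X'_i\sim\nu_i$ and $Y_i\sim W_i(\cdot\mid X_i')$.
- A marked user has $X'_i=l$ and $Y_i\sim W_i(\cdot\mid l)$. Her $X_i$ is then drawn from the posterior $P(X_i\in\cdot\mid Y_i)$.

Let $Q_l$ be the law of $(X,Y)$. Its density with respect to $P$ is $\prod_i(1-\theta_{il}+\theta_{il}r_{il}(Y_i))$. The logarithm of the $i$-th factor has nonpositive mean when $i$ is unmarked, by Jensen's inequality. Therefore

$$\mathrm{KL}(Q_l\|P)\le\sum_{i\in U_l}\theta_{il}\,\mathbb E_{W_i(\cdot\mid l)}\ln(1+\theta_{il}r_{il}).$$

We have $r_{il}/m_i\le z_{il}/u_i$, so (7) gives $\theta_{il}r_{il}\le\lambda z_{il}/u_i$. Also $z_{il}\le\mu\le\lambda$. For $0<u\le1$ and $0\le z\le\lambda$,

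$$\ln(1+\lambda z/u)\le\big(1+2\langle z\rangle/u\big)\ln(1+\lambda).$$

For $z\le1$, this follows from $\ln(1+ct)\le\max\{1,c\}\ln(1+t)$. For $z>1$, the same inequality bounds the left side by $\frac1u\ln(1+\lambda^2)\le\frac2u\ln(1+\lambda)$.

It follows that $\mathrm{KL}(Q_l\|P)\le2M(1+2G_l/T)\ln(1+\lambda)$. By (10), the average of this over $l\in C$ is at most $3M\ln(1+\lambda)$.

Now let $l$ be uniform on $C$. We bound the probabilities of three bad events.

- The pair $(X',Y)$ is a run of the protocol on the planted distribution. So the estimate fails for $X'$ with probability at most $1/3$.
- The number of marked users has mean $2M$. By Chebyshev's inequality, it is at most $M$ with probability at most $2/M\le1/12$.
- Given $Y_i$, a marked user has $X_i=l$ with probability $\nu_i(l)r_{il}\le\min\{1,z_{il}/u_i\}\le\langle z_{il}\rangle/u_i$. The expected number of such users is at most $2M\bar G/T\le M/24$. By Markov's inequality, there are $M/2$ or more with probability at most $1/12$.

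Outside these events, $X'$ is obtained from $X$ by moving more than $M/2\ge2\alpha$ users to $l$, and Lemma 4.2(a) gives $(X,Y)\in A_l$. Since the $A_l$ are disjoint failure events,

$$\frac1d\sum_{l\in C}Q_l(A_l)\ge\frac12,\qquad\frac1d\sum_{l\in C}P(A_l)\le\frac{\sqrt\beta}{d}.$$

Apply Lemma 4.2(b) to the two laws of the triple $(l,X,Y)$. It gives

$$\Big(\frac\beta d\Big)^{1/2}\ge\frac{\sqrt\beta}{d}\ge(1+\lambda)^{-60M}=\Big(\frac\beta d\Big)^{60M/a}.$$

This is false because $60M/a<1/2$. Hence $a$ is feasible. ∎

### D. Putting Things Together

*Theorem 4.5 (Main Theorem):* For arbitrary safe regions with $K$ zones, arbitrary budgets, and $0<\beta\le1/(9K^2)$,

$$\frac{a^*}{80000}-6\ \le\ \mathrm{OPT}_1\ \le\ 155\,a^* .$$

*Proof:* Theorem 4.2 gives the upper bound. Theorem 4.4 gives $a^*\le80000\max\{6,\alpha\}$ for every achievable $\alpha$. ∎

Some additive term is necessary. With sufficiently large budgets, all users can report truthfully with probability $1-\beta$. Then $\mathrm{OPT}_1=0$, whereas $a^*>0$.

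In the setting of (1), the optimization over plans can be solved explicitly.

*Theorem 4.6 (Common Safe Region):* Suppose all users have the same safe region $\tau$, of size $d\ge2$, and let $\beta\le1/9$. With $\lambda=(d/\beta)^{1/a}-1$ and $\mu=(1/\beta)^{1/a}-1$, let $\bar a$ be the unique positive root of

$$a=\sum_{i=1}^n\bar\kappa_i(a),\qquad\bar\kappa_i(a)=\Big\langle v_i\lambda+\min\Big\{\sqrt{\frac{\lambda\mu}{E_i}},\frac{d\mu}{E_i}\Big\}\Big\rangle. \tag{11}$$

Then $\bar a/8\le a^*\le3\bar a$. Consequently $\bar a/640000-6\le\mathrm{OPT}_1\le465\,\bar a$.

*Proof:* The right side of (11) is continuous and nonincreasing in $a$, with limits $n$ and $0$. So the root exists and is unique.

Choose $m_i=\min\{d,\ E_i,\ \sqrt{E_i\lambda/\mu}\}$. Take $S_i=\tau$ if $m_i=d$, and $S_i=\emptyset$ otherwise.

- If $m_i=d$, the third term of the load vanishes, and $\mu m_i/E_i=d\mu/E_i\le\sqrt{\lambda\mu/E_i}$.
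- If $m_i=\sqrt{E_i\lambda/\mu}$, then $\mu m_i/E_i=\lambda/m_i=\sqrt{\lambda\mu/E_i}\le d\mu/E_i$.
- If $m_i=E_i$, then $\mu m_i/E_i\le\lambda/m_i\le v_i\lambda$.

In each case $\kappa_{il}\le3\bar\kappa_i(a)$. Hence $3\bar a$ is feasible.

Conversely, consider any plan. If $m_i\ge d/8$, then $\langle\mu m_i/E_i\rangle\ge\frac18\langle d\mu/E_i\rangle$. If $m_i<d/8$, at least half of the locations are not reserved. At each of them,

$$\langle\mu m_i/E_i\rangle+\langle\lambda/m_i\rangle\ge\big\langle\sqrt{\lambda\mu/E_i}\big\rangle .$$

In both cases the average of $\kappa_{il}$ over $l$ is at least $\bar\kappa_i(a)/8$. So no $a<\bar a/8$ is feasible. The last assertion is Theorem 4.5 with $K=1$. ∎

For bounded budgets, we need neither the restriction to one round nor a relation between $\beta$ and $K$.

*Theorem 4.7 (Bounded Budgets):* For arbitrary safe regions and $\beta\le1/3$, put $\Gamma=\max_i\min\{e^{\epsilon_i/2},|\tau_i|\}$ and let $a^\circ$ be as in (4). Then

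$$\frac{a^\circ}{160}-6\ \le\ \mathrm{OPT}_\infty\ \le\ \mathrm{OPT}_1\ \le\ 53\sqrt\Gamma\,a^\circ .$$

*Proof:* The lower bound follows from Theorem 4.3.

For the upper bound, take any $a$ satisfying the condition in (4), and write $\Lambda_l=\Lambda_l(a)$. Use $m_i=\min\{\sqrt{E_i},|\tau_i|\}$, with $S_i=\tau_i$ if $m_i=|\tau_i|$ and $S_i=\emptyset$ otherwise. In the second case $1/m_i\le m_iv_i$. So Lemma 4.1 always gives $\operatorname{Var}Z_{il}\le88\Gamma v_i$.

At $l$, retain the users with $v_i\Lambda_l<1$. At most $a$ users are discarded. If $\Lambda_l=\infty$, nobody is retained and the error is at most $a$.

Otherwise, apply (3) with $\eta=(1+\Lambda_l)^{1/\sqrt\Gamma}-1\le\Lambda_l/\sqrt\Gamma$. The retained users have $\sum_iv_i\Lambda_l\le a$, so $\ln\mathbb Ee^{\pm\xi(\hat s_l-\mathbb E\hat s_l)}\le4\xi\sqrt\Gamma a$. Hence

$$\Pr\big[|\hat s_l-\mathbb E\hat s_l|>52\sqrt\Gamma a\big]\le2(1+\Lambda_l)^{-2a}.$$

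These probabilities sum to at most $2\beta^2\le\beta$. ∎

Thus, for bounded budgets or bounded region sizes, explicit plans attain the optimal order. No clustering of user groups is needed, and no clustering could improve the order.

## V. Analytical Evaluation

### A. Comparison with Earlier Bounds

Theorem 4.6 has a simpler form when the error is at least logarithmic.

*Corollary 5.1:* In the setting of Theorem 4.6, let $L=\ln(d/\beta)$ and $L_0=\ln(1/\beta)$, and suppose $\bar a\ge L$. Then $\bar a$ is within a factor $2$ of

$$\min_{J\subseteq\{1,\dots,n\}}\Big\{|J|+\Big(\sum_{i\notin J}\sigma_i\Big)^{1/2}\Big\},\qquad\sigma_i=v_iL+\min\Big\{\sqrt{\frac{LL_0}{E_i}},\frac{dL_0}{E_i}\Big\}.$$

*Proof:* Since $t\le e^t-1\le2t$ on $[0,1]$, we have $\langle\sigma_i/\bar a\rangle\le\bar\kappa_i(\bar a)\le\langle2\sigma_i/\bar a\rangle$.

For every $J$, the upper estimate gives $\bar a\le|J|+2\sum_{i\notin J}\sigma_i/\bar a$. Hence $\bar a\le|J|+(2\sum_{i\notin J}\sigma_i)^{1/2}$.

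For $J=\{i:\sigma_i\ge\bar a\}$, the lower estimate gives $|J|\le\bar a$ and $\sum_{i\notin J}\sigma_i\le\bar a^2$. ∎

**Comparison with PCEP.** Bound (1) charges user $i$ a variance term of order $c_{\epsilon_i}^2L=(1+4v_i)L$. The optimal charge is $\sigma_i$, which tends to $0$ as $\epsilon_i$ grows, and any user may instead be discarded at a cost of $1$. For example, one user with $\epsilon_i=1/n$ pushes (1) above $n$, while she raises $\bar a$ by at most $1$.

Our constants need not cause a loss for small inputs. With the plans $(1,\emptyset)$ and no discarding, Algorithm 1 is the standard one-bit scheme, with $Z_{il}=\pm c_{\epsilon_i}$. Hoeffding's inequality then gives error $\sqrt{2\sum_ic_{\epsilon_i}^2\ln(2d/\beta)}$, which is below the first term of (1). The server can choose the better guarantee from the specifications alone.

**Large budgets.** Take a common budget with $\ln d\ll e^\epsilon\le d$, let $\beta=1/9$, and let $n\to\infty$. Corollary 5.1 then gives the order $\sqrt n\,(e^{-\epsilon}\ln d)^{1/4}$, which exceeds the lower bounds of [4] and [5].

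It also exceeds the leading term $\sqrt{ne^{-\epsilon}\ln d}$ of the upper bound stated for projective geometry response in the September 2024 version of [5]. That bound therefore cannot hold for all datasets. The reason is that this mechanism leaves a user's preferred set with constant probability, so its estimate fluctuates by order $\sqrt n$ at a location that holds all users.

### B. The Role of Interaction

The restriction to one round cannot be removed from Theorems 4.5 and 4.6.

*Theorem 5.1:* Let $k=\lceil\ln n\rceil^3$ and $\beta=1/9$. Suppose all users share a safe region of size $d=nk^2$ and have $e^{\epsilon_i}=18n^2k$. Then $\mathrm{OPT}_\infty\le1$, whereas $\mathrm{OPT}_1=\Omega(\ln n/\ln\ln n)$ as $n\to\infty$.

*Proof:* The server keeps a partition of the region, which starts with $nk$ blocks of size $k$. The users speak once each, in turn. Each reports her current part by randomized response with probability ratio $e^{\epsilon_i}$, so PLDP holds. Whenever a block is reported, the server splits it into singletons. The estimate at $l$ is the number of reports of $\{l\}$.

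There are never more than $2nk$ parts. So all reports are truthful with probability at least $1-n\cdot2nk/(18n^2k)=8/9$. Each block is reported at most once. On this event, every estimate is therefore short by at most $1$ and never too large.

For one round, take $a=\ln n/(10\ln\ln n)$. Then $\lambda\ge\ln^{10}n-1$ and $\mu\ge1/a$. The right side of (11) is at least

$$\min\big\{n,\ \sqrt{\lambda\mu/(18k)},\ k\mu/18\big\},$$

which exceeds $a$ for large $n$. So $\bar a\ge a$, and Theorem 4.6 applies. ∎

## VI. Conclusion

We determined the optimal one-round MAE under PLDP, up to a universal factor and an additive constant, for every privacy specification and every $\beta\le1/(9K^2)$. For a common safe region, the answer is explicit and replaces the bound of [1]. For bounded budgets, one round is order-optimal among all interactive protocols at every $\beta\le1/3$.

Two cases with unbounded budgets remain open: the one-round error when $\beta>1/(9K^2)$, and the interactive error. For $\beta\le1/3$, Theorem 4.7 determines both only up to a factor $O(\sqrt\Gamma)$ and an additive constant.
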